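\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem,parskip}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\dd}{\,\mathrm{d}}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\declaretheorem[name=Lemma,sibling=thm]{lemma}

\title{HiPPO without Series: One Integral Bounds\\ the Derivative Error of the Fourier Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the main theorem of HiPPO-Prophecy, according to which a state space model (SSM) in the Fourier basis recovers the derivative of any input with $|u^{(k)}|\le L$, $k\ge 3$, up to an error $\mathcal{O}(L/N^{k-2})$. As printed, the theorem is false: it fails for $u(t)=t$, because its proof tacitly requires the input to match at the two ends of the memory window. With that hypothesis restored, we prove the bound in one paragraph, using no infinite series, no convergence theorem and no estimate of Fourier coefficients. The same integral determines exactly which inputs satisfy the bound. A separate argument shows that, with different output weights, the finite SSM attains the claimed rate after a transient on every input in the original class.
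\end{abstract}

\section{Introduction}
A sequence model performs autoregressive in-context learning (ICL) when it continues an unfamiliar signal from its history with its weights held fixed. Arangath Joseph et al.\ \cite{prophecy} proposed a mechanism for this in SSMs. The HiPPO state \cite{hippo,train} stores the recent past in an orthogonal basis, a linear readout extracts the current derivative, and integrating it gives a prediction. Their main theorem bounds the error in the derivative by $\mathcal{O}(L/N^{k-2})$ for the Fourier basis (FouT).

The only earlier proof we know of is theirs, which follows the textbook route. It expands the input by Fourier inversion, imports a decay estimate for the coefficients from the proof of \cite[Theorem 7]{train}, justifies differentiating the series termwise, and sums the tail. The decay estimate omits the boundary terms of $k$ integrations by parts. Such terms are a familiar obstacle in Fourier reconstruction \cite{eckhoff,batenkov}, and here they make the statement false. The theorem therefore cannot be proved at its printed strength. We prove it for every input for which it is true.

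Our proof divides by the denominator of the Dirichlet kernel. This device goes back to Dirichlet and is the basis of Chernoff's short proof of pointwise convergence \cite{chernoff}. The textbook route first needs a convergence theorem and then obtains the rate by further arguments. We observe that the division already gives the required rate, so the further arguments can be dropped. The price is a larger constant, depending only on $k$. This note provides:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A counterexample to the printed theorem, and a one-paragraph proof from elementary calculus when the omitted boundary terms vanish. (\S\ref{sec:main})
\item A necessary and sufficient condition on the input for the bound to hold. (\S\ref{sec:main})
\item Bounds for the finite SSM itself, including a readout that needs no boundary condition, and closed-form examples. (\S\ref{sec:main}, \S\ref{sec:examples})
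\end{itemize}

\section{SSMs and the FouT Basis}
A continuous SSM with scalar input $u$, state $x$ and scalar output $y$ is the system
\begin{equation}\label{eq:ssm}
\dot x(t)=\A x(t)+\B u(t),\qquad y(t)=\C x(t)+\D u(t).
\end{equation}
The FouT matrices $\A,\B$ (Appendix \ref{app:param}) are designed so that $x(t)\in\mathbb{R}^{2N-1}$ tracks the coefficients of the window $[t-1,t]$ in the Fourier basis with frequencies below $N$. The construction of \cite{prophecy} takes $\D=0$ and reads only the sine coefficients. As in the proof given there, these are taken to be exact, so the estimator is
\begin{equation}\label{eq:def}
\dot u_N(t):=-2\sqrt2\,\pi\sum_{n=1}^{N-1}n\,\bar x_n^s(t),\qquad
\bar x_n^s(t)=\sqrt2\int_0^1u(t-r)\sin(2\pi nr)\dd r .
\end{equation}
Put $\lambda=(2N-1)\pi$. Moving the finite sum inside the integral gives
\begin{equation}\label{eq:kernel}
\dot u_N(t)=\int_0^1u(t-r)K'(r)\dd r,\qquad
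K(r)=1+2\sum_{n=1}^{N-1}\cos(2\pi nr)=\frac{\sin\lambda r}{\sin\pi r}.
\end{equation}
The last equality holds because the sum telescopes when multiplied by $\sin\pi r$. The kernel $K$ is even and $1$-periodic, and has integral $1$ over a period.

Throughout, $k\ge3$. We call $u$ \emph{$(k,L)$-smooth} if $u^{(k-1)}$ is $L$-Lipschitz, which includes the case $|u^{(k)}|\le L$. Derivatives of Lipschitz functions are understood almost everywhere.

\section{Differentiating Signals with SSMs}\label{sec:main}
The claim in \cite{prophecy} is that $|u^{(k)}|\le L$ implies $|\dot u(t)-\dot u_N(t)|\in\mathcal{O}(L/N^{k-2})$. For $u(t)=t$ the hypothesis holds for every $L\ge 0$, yet Equation \ref{eq:def} gives
\begin{equation}\label{eq:ramp}
\bar x_n^s(t)=\frac{\sqrt2}{2\pi n},\qquad \dot u_N(t)=-2(N-1),\qquad \dot u(t)-\dot u_N(t)=2N-1 .
\end{equation}
The boundary terms omitted in \cite{prophecy} are multiples of the jumps
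\[
J_j=u^{(j)}(t)-u^{(j)}(t-1),\qquad 0\le j<k .
\]
We proceed in three steps: \textbf{(1)} we prove the theorem when these jumps vanish, \textbf{(2)} we determine which of them have to vanish, and \textbf{(3)} we replace the exact coefficients by the state of Equation \ref{eq:ssm}. The first step is the simplified proof, and it does not depend on the other two.

\textbf{(1)}~~The error is a single oscillatory integral.

\begin{thm}[Approximation Error]\label{thm:main}
If $u$ is $(k,L)$-smooth on $[t-1,t]$ and $J_0=\dots=J_{k-1}=0$, then for all $N\ge1$
\[
|\dot u(t)-\dot u_N(t)|\le c_k L/N^{k-2},
\]
where $c_k$ depends only on $k$.
\end{thm}
\begin{proof}
Extend $u$ from $[t-1,t]$ with period $1$; it stays $(k,L)$-smooth. By Rolle's theorem, $u^{(k-1)},\dots,\ddot u$ each have a zero in every period, so each in turn is bounded by $L$. Integrating Equation \ref{eq:kernel} by parts over a period and using $\int K=1$ gives
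\[
\dot u(t)-\dot u_N(t)=\int_{-1/2}^{1/2}h(r)\sin\lambda r\dd r,
\qquad h(r)=\frac{\dot u(t)-\dot u(t-r)}{\sin\pi r}.
\]
For $|r|<1$ we have $h(r)=\frac{r}{\sin\pi r}\int_0^1\ddot u(t-\theta r)\dd\theta$. The first factor is a fixed smooth function, so the product rule shows that $h$ is $(k-2,c_kL)$-smooth on $[-\frac12,\frac12]$. Both $h$ and $\sin\lambda r$ change sign under $r\mapsto r+1$. Hence the boundary terms cancel in $k-2$ further integrations by parts, which bound the integral by $c_kL/\lambda^{k-2}$. Finally, $\lambda\ge N$.
\end{proof}

The proof accounts for the exponent: one derivative is the quantity being estimated, one is spent on the division, and each of the remaining $k-2$ gains a factor $1/N$. Integrating in time gives the corresponding form of the corollary in \cite{prophecy}.

\begin{cor}[Accumulated Error]
If $u$ is $1$-periodic and $(k,L)$-smooth, then $u_N(t)=u(0)+\int_0^t\dot u_N(s)\dd s$ satisfies $|u(t)-u_N(t)|\le c_kLt/N^{k-2}$ for all $t\ge0$.
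\end{cor}

\textbf{(2)}~~Keeping the boundary terms in the same computation settles every remaining input.

\begin{restatable}[Exact Range of Validity]{prop}{Range}\label{prop:range}
Let $u$ be $(k,L)$-smooth on $[t-1,t]$, and let $\mathcal{I}$ consist of $1$ and the even integers in $[0,k-2]$. If $J_j=0$ for all $j\in\mathcal{I}$, then $|\dot u(t)-\dot u_N(t)|\le c_k'L/N^{k-2}$ for all $N\ge1$, where $c_k'$ depends only on $k$. Otherwise, let $j$ be the least index in $\mathcal{I}$ with $J_j\ne0$. Then $\dot u(t)-\dot u_N(t)\sim\gamma N^{1-j}$ for some $\gamma\neq0$, so the error is not $\mathcal{O}(1/N^{k-2})$.
\end{restatable}

Appendix \ref{app:range} contains the proof.

\textbf{(3)}~~For finite $N$, the state of Equation \ref{eq:ssm} generally differs from the exact coefficients. Theorem \ref{thm:main} survives this difference. Moreover, the boundary condition can be removed by changing only $\C$ and $\D$. Let $\rho$ be the component of $\A^{k-2}\B$ orthogonal to $\B,\A\B,\dots,\A^{k-3}\B$, and set
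\begin{equation}\label{eq:new}
g=\rho/|\rho|^2,\qquad \C=-g^\top\A^k,\qquad \D=-g^\top\A^{k-1}\B .
\end{equation}
These weights depend on $k$ and $N$ but not on the input.

\begin{restatable}[Error of the Finite SSM]{thm}{Finite}\label{thm:finite}
Let $x,y$ solve Equation \ref{eq:ssm} on $[0,\infty)$ with the FouT matrices $\A,\B$, any initial state and a $(k,L)$-smooth input $u$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $u$ is $1$-periodic and $\C,\D$ are the weights of Equation \ref{eq:def}, then
\[
\limsup_{t\to\infty}|\dot u(t)-y(t)|\le(c_k+1)L/N^{k-2}.
\]
\item If $2N\ge k$, then $\rho\ne0$, and the weights of Equation \ref{eq:new} give, for every such $u$ and all $t\ge0$,
\[
|\dot u(t)-y(t)|\le 3L/N^{k-2}+e^{-\lfloor t\rfloor/(36N)}\,|x^{(k)}(0)| .
\]
\end{enumerate}
\end{restatable}

Appendix \ref{app:finite} contains the proof. Some transient is unavoidable, since $y(0)$ does not depend on $\dot u(0)$. Reading derivatives off a stable filter is standard in observer theory. For a recent treatment covering recurrent models, see \cite{andrieu}, where accuracy comes from increasing a gain. In part (b) the time scale is fixed and accuracy comes from the state size.

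\section{Examples}\label{sec:examples}
\textbf{A Bounded Counterexample}~~For $u(s)=\sin\pi s$, all derivatives are bounded and $J_0=2\sin\pi t$. By Proposition \ref{prop:range}, the error grows linearly in $N$ at every non-integer time.

\textbf{Sharpness of the Exponent}~~Let $k$ be odd and let $u(t-r)$ be the Bernoulli polynomial of degree $k$ in $r$. Its only nonzero jump is $J_{k-1}$, so the bound of Proposition \ref{prop:range} applies. The same proposition with $k+1$ in place of $k$ shows that the error has exact order $1/N^{k-2}$. For odd $k$, the exponent is thus optimal on the full range of validity. On the smaller class of Theorem \ref{thm:main}, classical approximation theory gives the faster rate $L\log N/N^{k-1}$ \cite{zygmund}, which we do not use.

\section{Conclusions}
The FouT error bound of \cite{prophecy} needs a condition at the ends of the window. Once that condition is stated, the bound follows from one division and integration by parts. The broader claim, that FouT can differentiate any $(k,L)$-smooth signal at this rate, holds with another readout after a transient. All of our results concern continuous time and noiseless inputs. How the weights of Equation \ref{eq:new} behave under sampling and noise is left open.

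\begin{thebibliography}{9}
\bibitem{prophecy} F.~Arangath Joseph, K.~Haefeli, N.~Liniger and C.~Gulcehre. HiPPO-Prophecy: State-space models can provably learn dynamical systems in context. arXiv:2407.09375, 2024.
\bibitem{hippo} A.~Gu, T.~Dao, S.~Ermon, A.~Rudra and C.~R\'e. HiPPO: Recurrent memory with optimal polynomial projections. \emph{NeurIPS}, 2020.
\bibitem{train} A.~Gu, I.~Johnson, A.~Timalsina, A.~Rudra and C.~R\'e. How to train your HiPPO: State space models with generalized orthogonal basis projections. arXiv:2206.12037, 2022.
\bibitem{eckhoff} K.~S. Eckhoff. Accurate and efficient reconstruction of discontinuous functions from truncated series expansions. \emph{Math. Comp.} 61:745--763, 1993.
\bibitem{batenkov} D.~Batenkov. Complete algebraic reconstruction of piecewise-smooth functions from Fourier data. \emph{Math. Comp.} 84:2329--2350, 2015.
\bibitem{chernoff} P.~R. Chernoff. Pointwise convergence of Fourier series. \emph{Amer. Math. Monthly} 87:399--400, 1980.
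\bibitem{andrieu} V.~Andrieu, P.~Bernard, L.~Brivadis, L.~Praly and C.~Wolf. Provable state estimation with recurrent models. arXiv:2611.09217, 2026.
\bibitem{zygmund} A.~Zygmund. \emph{Trigonometric Series}, Vol.~I. Cambridge University Press, 2nd edition, 1959.
\bibitem{haraux} A.~Haraux. Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps. \emph{Portugal. Math.} 46:245--258, 1989.
\end{thebibliography}

\appendix

\section{Parametrization for FouT}\label{app:param}
Let $d=2N-1$ and consider
\[
p(r)=\big(1,\ \sqrt2\cos2\pi r,\ \sqrt2\sin2\pi r,\ \dots,\ \sqrt2\sin2\pi(N-1)r\big)^\top\in\mathbb{R}^d,
\]
whose entries are orthonormal on $[0,1]$. Then $p(r)=e^{r\Sk}b$, where $b=p(0)$ and $\Sk$ is the skew-symmetric matrix with diagonal blocks $0$ and $\left(\begin{smallmatrix}0&-2\pi n\\2\pi n&0\end{smallmatrix}\right)$ for $1\le n<N$. The FouT matrices are
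\[
\A=\Sk-2bb^\top,\qquad \B=2b .
\]
We have $|b|^2=d$ and $K=b^\top p$, and the weights of Equation \ref{eq:def} are $\C=b^\top\Sk$, $\D=0$. Integration by parts shows that the exact coefficients $\bar x(t)=\int_0^1u(t-r)p(r)\dd r$ obey
\begin{equation}\label{eq:exact}
\dot{\bar x}(t)=\Sk\bar x(t)+b\,\big(u(t)-u(t-1)\big).
\end{equation}

For $u(t)=t$ we have $b^\top\bar x=t-\frac12$, so $\A\bar x+\B u=\Sk\bar x+b=\dot{\bar x}$. Thus $\bar x$ solves Equation \ref{eq:ssm}, and every other solution approaches it by Lemma \ref{lem:gain} below, with $f=0$. The counterexample in Equation \ref{eq:ramp} therefore also applies to the finite SSM.

The matrices printed in \cite{prophecy,train} index the rotation speeds by coordinate rather than by frequency. We use the speeds $2\pi n$ that match the stated basis, with the sign convention of the proof in \cite{prophecy}. The counterexample does not depend on the indexing. If the speeds $\omega_n$ are any distinct positive multiples of $2\pi$, the same computation gives $\bar x_n^s=\sqrt2/\omega_n>0$. Negative weights then give a negative output, whereas $\dot u=1$.

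\section{Proofs}
\subsection{Range of Validity}\label{app:range}
\Range*
\begin{proof}
Fold the window by setting $w(r)=u(t-r)-u(t-1+r)$ on $[0,1]$. Then $w$ is $(k,2L)$-smooth and
\[
w(1-r)=-w(r),\qquad w'(0)=J_1-2\dot u(t),\qquad w^{(j)}(0)=J_j\quad(j\text{ even}).
\]
Since $K'(1-r)=-K'(r)$ and $w(\frac12)=0$, Equation \ref{eq:kernel} gives
$\dot u_N(t)=\int_0^{1/2}wK'=-dJ_0-\int_0^{1/2}w'K$. Using $\int_0^{1/2}K=\frac12$ and writing $\phi(r)=r/\sin\pi r$, we obtain
\begin{gather*}
\dot u(t)-\dot u_N(t)=dJ_0+\frac{J_1}{2}+\int_0^{1/2}h(r)\sin\lambda r\dd r,\\
h(r)=\frac{w'(r)-w'(0)}{\sin\pi r}=\phi(r)\int_0^1w''(\theta r)\dd\theta .
\end{gather*}
Integrate by parts $k-2$ times. The endpoint $\frac12$ contributes nothing: $\cos(\lambda/2)=0$, and the odd derivatives of $h$ vanish there because $h(1-r)=h(r)$. At $0$ only the cosine terms remain, so
\begin{equation}\label{eq:expansion}
\dot u(t)-\dot u_N(t)=dJ_0+\frac{J_1}{2}-\sum_{\substack{2\le j\le k-1\\ j\text{ even}}}(-1)^{j/2}\,\frac{h^{(j-2)}(0)}{\lambda^{j-1}}+R,
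\qquad |R|\le\frac{\|h^{(k-2)}\|_{L^\infty(0,1/2)}}{\lambda^{k-2}} .
\end{equation}
As $\phi$ is even and $\phi(0)=1/\pi$, the product rule shows that, for even $j$, the number $h^{(j-2)}(0)$ equals $J_j/(\pi(j-1))$ plus a linear combination of $J_2,J_4,\dots,J_{j-2}$.

Suppose $j\in\mathcal{I}$ is least with $J_j\ne0$. The first nonzero term of Equation \ref{eq:expansion} is then asymptotic to a nonzero multiple of $N^{1-j}$. It dominates the later terms, and it dominates $R$ because $j\le k-2$.

Suppose instead that $J_j=0$ for all $j\in\mathcal{I}$. Only $R$ and possibly the term $j=k-1$ remain. Each $w^{(l)}$ with $2\le l\le k-1$ has a zero in $[0,\frac12]$. For even $l$ it vanishes at $\frac12$. For odd $l$, Rolle's theorem applies, because $w^{(l-1)}$ vanishes at both $0$ and $\frac12$. Descending from $l=k-1$, all these derivatives are bounded by $2L$. By the product rule, $h^{(k-3)}$ and $h^{(k-2)}$ are bounded on $[0,\frac12]$ by $L$ times a constant depending only on $k$, which gives the bound.
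\end{proof}

\subsection{The Finite SSM}\label{app:finite}
We first bound the state in terms of the input. The argument is a quantitative form of Haraux's comparison of damped and undamped motion \cite{haraux}.

\begin{lemma}\label{lem:gain}
Let $\dot z=\A z+\B f$ on $[0,\infty)$, where $\int_If^2\le M^2$ on every interval $I$ of length $1$. Then
\[
|z(t)|\le6\sqrt N\,M+e^{-\lfloor t\rfloor/(36N)}|z(0)| .
\]
\end{lemma}
\begin{proof}
Put $v=f-b^\top z$, so that $\dot z=\Sk z+2bv$ and
\begin{equation}\label{eq:energy}
\tfrac{\mathrm d}{\mathrm dt}|z|^2=4(f-v)v\le2f^2-2v^2 .
\end{equation}
Fix $t\ge1$ and let $V^2=\int_{t-1}^tv^2$. For $0\le r\le 1$, variation of constants gives $z(t)=e^{r\Sk}z(t-r)+2\int_0^rp(s)v(t-s)\dd s$. Multiplying by $p(r)^\top=b^\top e^{-r\Sk}$ yields
\[
p(r)^\top z(t)=f(t-r)-v(t-r)+2\int_0^rK(r-s)\,v(t-s)\dd s .
\]
Take $L^2(0,1)$ norms in $r$. By orthonormality the left side has norm $|z(t)|$, and $\int_0^1K^2=d$. Cauchy--Schwarz therefore gives $|z(t)|\le M+V+2\sqrt d\,V\le M+3\sqrt d\,V$. With $a=18N-1\ge9d$, squaring and using Equation \ref{eq:energy} gives
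\[
|z(t)|^2\le2M^2+2aV^2\le2M^2+a\big(2M^2+|z(t-1)|^2-|z(t)|^2\big).
\]
Thus $|z(t)|^2\le q|z(t-1)|^2+2M^2$ with $q=1-1/(18N)$. Equation \ref{eq:energy} also gives $|z(s)|^2\le|z(0)|^2+2M^2$ for $0\le s\le1$. Iterating, $|z(t)|^2\le q^{\lfloor t\rfloor}|z(0)|^2+36NM^2$ for all $t\ge 0$, and the claim follows.
\end{proof}

\Finite*
\begin{proof}
(a) By periodicity and Equation \ref{eq:exact}, $\dot{\bar x}=\Sk\bar x$. So $z=x-\bar x$ solves $\dot z=\A z+\B f$ with $f=u-b^\top\bar x$, which is $u$ with its frequencies $|n|<N$ removed. Write $\hat u_n$ for the complex Fourier coefficients of $u$. Parseval's identity gives
\[
\int_0^1f^2=\sum_{|n|\ge N}|\hat u_n|^2\le(2\pi N)^{-2k}\int_0^1|u^{(k)}|^2 ,
\]
so Lemma \ref{lem:gain} applies with $M=L/(2\pi N)^k$. Since $y-\dot u_N=\C z$ and $|\C|\le2\pi N\sqrt{2N}$,
\[
\limsup_{t\to\infty}|y(t)-\dot u_N(t)|\le\frac{12\sqrt2\,\pi N^2L}{(2\pi N)^k}\le\frac{L}{N^{k-2}} .
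\]
Adding the bound of Theorem \ref{thm:main} proves (a).

(b) Let $m=k-2$. We first show that $|\rho|\ge2N^{m+1/2}$. The range of $\A-\Sk$ is spanned by $\B$, so $\rho=Q(\Sk)\B$ for a real monic polynomial $Q$ of degree $m$. The block form of $\Sk$ gives
\[
|\rho|^2=4\sum_{|n|<N}|Q(2\pi in)|^2 .
\]
Let $\ell=\lfloor d/(m+1)\rfloor$. Then $\ell\ge1$ because $2N\ge k$, and hence $2\ell\ge\ell+1\ge2N/(m+1)$. The integers $|n|<N$ contain $\ell$ disjoint progressions $n,n+\ell,\dots,n+m\ell$. On each of them, the $m$-th finite difference is
\[
\sum_{j=0}^m(-1)^{m-j}\binom mj\,Q\big(2\pi i(n+j\ell)\big)=m!\,(2\pi i\ell)^m ,
\]
so $|Q|\ge m!\,(\pi\ell)^m$ at one of these points. Consequently
\[
|\rho|\ge2\,m!\,\pi^m\ell^{m+1/2}\ge2a_mN^{m+1/2},\qquad a_m=\frac{m!\,\pi^m}{(m+1)^{m+1/2}} .
\]
Here $a_m\ge1$, since $a_0=1$ and $a_m/a_{m-1}=\pi(1+1/m)^{-m-1/2}\ge\pi/2^{3/2}>1$.

By construction, $g^\top\A^j\B=0$ for $j<m$ and $g^\top\A^m\B=1$. Differentiating the state equation gives $x^{(k)}=\A^kx+\sum_{j=0}^{k-1}\A^{k-1-j}\B\,u^{(j)}$, and therefore
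\[
g^\top x^{(k)}=-\C x-\D u+\dot u=\dot u-y .
\]
Finally, $z=x^{(k)}$ is locally Lipschitz and solves $\dot z=\A z+\B u^{(k)}$. Apply Lemma \ref{lem:gain} with $M=L$ and multiply by $|g|=1/|\rho|\le\frac12N^{-m-1/2}$.
\end{proof}

\end{document}
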